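\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\DIS}{DIS}
\DeclareMathOperator{\len}{len}

\title{Empirical Rademacher Complexity as a Regret Bound:\\
Sharp Factors and a Trichotomy for Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical Rademacher complexity of a class on a sequence of instances is the minimax regret of a learner who sees the instances in advance. Foster, Rakhlin and Sridharan asked when, and within what factor, an online learner can match it on every sequence. We answer both questions for binary classes of finite VC dimension. For every such class, the best factor over $T$ rounds is $\Theta(1)$, $\Theta(\log\log T)$ or $\Theta(\sqrt T)$, and each case has a combinatorial characterization. We also determine the worst factor over classes of Littlestone dimension $L$, up to universal constants and for all $L\le T$. It is of order $L\log\log T$ for large $T$. In contrast, Dudley's entropy bound for the observed instances can be matched within a factor $O(L)$ at every horizon. The main tool is an online cover whose size is controlled by the classical packing numbers of the observed sequence. The results also give a sharp decoupling inequality for adaptively collected data.
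\end{abstract}

\section{Introduction}

Many generalization bounds and model selection methods in statistical learning measure the complexity of a class on the data actually observed~\cite{bm02}. For a class $\cH\subseteq\{\pm1\}^{\cX}$ and instances $x_{1:T}=(x_1,\ldots,x_T)$, the standard measure is the empirical Rademacher complexity
\begin{equation}
\Rad(x_{1:T})=\E_{\eps}\max_{h\in\cH}\sum_{t=1}^T\eps_t h(x_t)~,
\end{equation}
where the $\eps_t$ are independent uniform signs. This quantity also has an exact meaning in online learning. It is the minimax regret against adversarial labels when $x_{1:T}$ is announced in advance~\cite{cover65,cb97}. No regret bound that depends only on the instances can therefore be smaller. Foster, Rakhlin and Sridharan~\cite{frs17} asked when a learner who receives the instances one at a time can guarantee
\begin{equation}
\Reg_T\le D\cdot\Rad(x_{1:T})\qquad\text{for all instances and labels,}
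\label{eq:goal}
\end{equation}
and what the best factor $D$ is. We denote that factor by $D(\cH,T)$. It is the price, sequence by sequence, of not knowing the unlabeled data.

The existing answers mainly concern linear classes. For unit balls of Banach spaces, \cite{frs17} relates \eqref{eq:goal} to the UMD property, and for general classes to an abstract martingale inequality. For finite classes, the relevant decoupling constant is $O(\sqrt{\log|\cH|})$~\cite{cg21}. For infinite binary classes, the theory is developed in the worst case. The minimax regret is $\Theta(\sqrt{LT})$, where $L$ is the Littlestone dimension~\cite{lit88,bps09,abd21}, and known comparisons of online and transductive learning take the worst sequence on each side separately~\cite{bkm97,hms23,chms25}. Sequential covers~\cite{bps09,rst15} do give data-dependent bounds~\cite{frs15}, and Section~\ref{sec:warm} recalls how they lead to $D(\cH,T)=O(\sqrt{L\log T})$. To our knowledge, no better general bound was known, nor whether the factor must grow with $T$ for any class with $L<\infty$.

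In this paper, we determine the order of $D(\cH,T)$. For all $1\le L\le T$, we show that
\begin{equation}
\sup_{\Ldim(\cH)\le L}D(\cH,T)\;\asymp\;\Phi(L,T):=L\log\left(1+\sqrt{\frac{\log(eT/L)}{L}}\right)~.
\label{eq:phi}
\end{equation}
The right side is of order $\sqrt{L\log(eT/L)}$ until $T$ is exponential in $L$, and of order $L\log\log T$ once $T\ge 2^{2L^2}$. We also classify individual classes. If $\cH$ has finite VC dimension, then $D(\cH,T)$ is $\Theta(1)$, $\Theta(\log\log T)$ or $\Theta(\sqrt T)$. The case is decided by whether $L$ is finite and whether finitely many hypotheses account for the whole disagreement region. Our strategies are not computationally efficient in general, so we do not address the third question of~\cite{frs17}, which concerns efficiency.

The analysis compares a Rademacher process on adaptively chosen instances with its decoupled version, which keeps the instances and redraws the signs. For the upper bound, we build online covers from Littlestone's algorithm, as in~\cite{bps09,abd21}. The new point is that a cover branches only when it finds a hypothesis far from all those that caused earlier branchings. Its size is then governed by the packing numbers of the observed sequence, and chaining recovers Dudley's bound up to a factor $O(L)$. Passing from Dudley's bound to $\Rad$ costs $\log\log T$. For the lower bound, a knockout tournament shows that an adaptive adversary can collect every term of Dudley's sum, and can do so $L$ times in succession. Section~\ref{sec:main} presents these steps, and the Appendix contains their proofs.

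{\bf Notation.} We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. In statements about a fixed class as $T\to\infty$, the constants in $\Theta(\cdot)$ may depend on the class. Logarithms are natural unless a base is shown. Throughout, $|\cH|\ge2$, $h_0\in\cH$ is a fixed hypothesis, $d$ is the VC dimension of $\cH$, and $\lambda=\log(eT/L)$.

\section{Setup and Preliminaries}
\label{sec:setup}

In round $t$, the learner sees $x_t\in\cX$, predicts $p_t\in[-1,1]$, and then sees $y_t\in\{\pm1\}$. The loss is $|p_t-y_t|=1-p_ty_t$, which is twice the error probability of a random label with mean $p_t$. The regret is
\begin{equation}
\Reg_T=\max_{h\in\cH}\sum_{t=1}^Ty_th(x_t)-\sum_{t=1}^Ty_tp_t~.
\label{eq:reg}
\end{equation}
We let $D(\cH,T)$ be the infimum of the $D$ for which some strategy satisfies \eqref{eq:goal}. Our upper bounds on \eqref{eq:reg} hold more generally for $y_t\in[-1,1]$.

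\begin{defn}[Design]
A \emph{design} $\x$ of length $T$ is a sequence of instances $\x_t(\eps)\in\cX$ in which $\x_t$ depends only on $\eps_1,\ldots,\eps_{t-1}$. Each $\eps\in\{\pm1\}^T$ determines a \emph{path} $\x(\eps)\in\cX^T$. The \emph{gain} of the design is
\[
G(\x)=\E_\eps\max_{h\in\cH}\sum_{t=1}^T\eps_th(\x_t(\eps))~.
\]
\end{defn}

The gain is the sequential Rademacher average of~\cite{rst15}. Replacing the multipliers $\eps_t$ by fresh signs $\eps_t'$ gives the decoupled tangent sequence~\cite{pg99}, whose expected maximum is $\E_\eps\Rad(\x(\eps))$.

A design is \emph{shattered} by $V\subseteq\cH$ if for every $\eps$ some $h\in V$ has $h(\x_t(\eps))=\eps_t$ for all $t$. The Littlestone dimension $\Ldim(V)$ is the supremum of the lengths of shattered designs, with $\Ldim(\emptyset)=-1$. It is at least the VC dimension, and it equals the optimal mistake bound on realizable sequences~\cite{lit88}. The \emph{disagreement region} $\DIS(V)$ is the set of instances on which two members of $V$ differ.

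Given $x_{1:T}$, let $\rho(h,h')=|\{t:h(x_t)\ne h'(x_t)\}|$, and let $\Delta$ be the $\rho$-diameter of $\cH$. Let $M(s)$ be the largest size of a subset of $\cH$ whose pairwise distances are at least $s$. Dudley's entropy sum is
\begin{equation}
J(x_{1:T})=\sum_{k\ge0}\sqrt{2^k\log M(2^k)}~.
\end{equation}

\begin{prop}
\label{prop:basic}
Each of the complexity measures $B\in\{\Rad,J\}$ satisfies the following.
\begin{enumerate}[(B-1)]
\item Deleting instances does not increase $B$. Deleting instances outside $\DIS(\cH)$ leaves it unchanged.
\item $\Delta\le3B^2$. Moreover, $B=0$ if $\Delta=0$, and $B>1/2$ otherwise.
\end{enumerate}
\end{prop}
\begin{proof}
For $\Rad$, (B-1) follows from Jensen's inequality and $\E\eps_t=0$. For $J$ it follows from the definition. Restricting to two hypotheses at distance $\Delta$ gives $\Rad\ge\E|\eps_1+\cdots+\eps_\Delta|\ge\sqrt{\Delta/2}$ by Khintchine's inequality. If $\Delta\ge1$, the term of $J$ with $\Delta/2<2^k\le\Delta$ gives $J^2\ge\Delta(\log2)/2$. These bounds imply (B-2).
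\end{proof}

We use four published results.
\begin{enumerate}[(T-1)]
\item \emph{Sudakov minoration for signs}~\cite[Chapter 5]{tal14}. If $u_1,\ldots,u_N\in[-1,1]^n$ have pairwise Euclidean distances at least $a$, then $\E\max_i\langle\eps,u_i\rangle\gtrsim\min\{a\sqrt{\log N},\,a^2\}$.
\item \emph{Dudley's bounds}~\cite{dud78}, \cite[Chapter 8]{ver18}. If $n$ of the rounds have $x_t\in\DIS(\cH)$, then $\Rad\lesssim J\lesssim\sqrt{dn}$.
\item \emph{Nets}~\cite{hw87}. For $L\ge1$ there is an integer $m\lesssim L$ with the following property. Given a family of subsets of a nonempty finite set $E$, of VC dimension at most $L$, some $Z\subseteq E$ with $|Z|\le m$ meets every member of size at least $|E|/2$.
\item \emph{Exact covers}~\cite{bps09}. Call $v$ a \emph{predictor} if it outputs $v_t\in\{\pm1\}$ as a function of $x_{1:t}$. If $\Ldim(\cH)\le L\le T$, there is a family of at most $e^{L\lambda}$ predictors such that, on every $x_{1:T}$, each $h\in\cH$ agrees with one of them in all rounds.
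\end{enumerate}
Taking $a^2=2r$ in (T-1) gives a universal $C_0\ge1$ such that
\begin{equation}
\Rad(x_{1:T})\le R\ \text{ and }\ r\ge C_0R\qquad\Longrightarrow\qquad r\log M(r/2)\le C_0R^2~.
\label{eq:sud}
\end{equation}

The following class will turn out to be extremal. Let $\cX$ be the nodes of a rooted tree of depth $L$ in which every internal node has countably infinitely many children. For a leaf $z$, let $h_z(x)=+1$ if $x$ lies on the path from the root to $z$, and $h_z(x)=-1$ otherwise. Let $\cH_L$ be the class of all $h_z$.

\begin{prop}
\label{prop:tree}
The class $\cH_L$ has VC dimension $1$ and Littlestone dimension at most $L$.
\end{prop}
\begin{proof}
Two incomparable nodes are never both positive, and a positive node has no negative ancestor. Hence no pair is shattered. Consider the learner that predicts $+1$ exactly on the deepest known positive node and its ancestors, starting from the root. On a realizable sequence each mistake increases the depth of that node, so there are at most $L$ mistakes.
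\end{proof}

\section{Main Results}
\label{sec:main}

\subsection{Warm-up: Regret and Decoupling}
\label{sec:warm}

The link between \eqref{eq:goal} and decoupling is due to~\cite{frs17}. We need a version without additional logarithms, which follows from the minimax analysis of constrained adversaries~\cite{rst11} and a doubling argument. For $B\in\{\Rad,J\}$, define
\[
W_B(R)=\sup\big\{G(\x):\ \x\text{ has length }T\text{ and }B(\x(\eps))\le R\text{ for every }\eps\big\}~.
\]
In this definition, and in the proofs of upper bounds, we adjoin to $\cX$ a point $*$ with $h(*)=1$ for all $h$. This changes neither dimension of $\cH$, and a strategy for the larger domain is also a strategy for the original one.

\begin{prop}
\label{prop:red}
\begin{enumerate}[(a)]
\item Every design of length $T$ satisfies $G(\x)\le D(\cH,T)\,\E_\eps\Rad(\x(\eps))$.
\item Suppose $W_B(R)\le\kappa(R)R$ for all $R\ge1$, where $\kappa\ge0$ is nondecreasing. Then some strategy guarantees $\Reg_T\le4\kappa(2B)B$ on every sequence, where $B=B(x_{1:T})$.
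\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:red}. To bound the gain, we use a weighted union bound. A \emph{coded family} is a countable indexed family of predictors with lengths $\len(v)\ge0$ such that $\sum_ve^{-\len(v)}\le1$. We extend the distance $\rho$ to predictors in the obvious way.

\begin{lemm}
\label{lem:link}
Fix a design, two coded families and $s>0$. There is a random variable $Y\ge0$ with $\E Y\le3\sqrt s$ such that, on every path, all $u$ in the first family and $v$ in the second with $\rho(u,v)\le s$ satisfy
\[
\sum_{t=1}^T\eps_t(u_t-v_t)\le\sqrt{8s\,(\len(u)+\len(v))}+Y~.
\]
\end{lemm}
\begin{proof}
Let $a_t=u_t-v_t$ if $u$ and $v$ differ at most $s$ times in rounds $1,\ldots,t$, and let $a_t=0$ otherwise. Then $a_t$ depends only on $\eps_{1:t-1}$, and $\sum_ta_t^2\le4s$. Put $S_{uv}=\sum_t\eps_ta_t$. Since $\E\exp(\theta S_{uv}-\theta^2\sum_ta_t^2/2)\le1$ for all $\theta$, we have $\P(S_{uv}>z)\le e^{-z^2/(8s)}$ for $z\ge0$. Let $Y$ be the positive part of
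$\sup_{u,v}\big[S_{uv}-\sqrt{8s(\len(u)+\len(v))}\big]$.
A union bound gives $\P(Y>z)\le e^{-z^2/(8s)}$, so $\E Y\le\sqrt{2\pi s}$. When $\rho(u,v)\le s$, the sum in the statement equals $S_{uv}$.
\end{proof}

Apply the lemma with $s=3R^2$ to the exact cover (T-4), with all lengths $L\lambda$, and to $\{h_0\}$, with length $0$. Since $\E\sum_t\eps_th_0(\x_t)=0$, property (B-2) gives
\begin{equation}
W_{\Rad}(R)\lesssim R\sqrt{L\lambda}~.
\label{eq:simple}
\end{equation}
Proposition~\ref{prop:red} turns this into $D(\cH,T)\lesssim\sqrt{L\lambda}$. The weakness of this argument is that the exact cover pays for all $T$ rounds, however simple the class is on the observed instances.

\subsection{The Upper Bound: Online Covers from Empirical Packings}

The next theorem is the main technical step. Its family of predictors is fixed before the instances arrive, but the length bound involves only the packing number of the sequence that actually occurs. We prove it in Appendix~\ref{app:cover}.

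\begin{theo}
\label{th:cover}
Let $\Ldim(\cH)\le L$, let $m$ be as in (T-3), and let $r\ge1$ be an integer. There is a coded family $\cV_r$ such that, for every $x_{1:T}$ and every $h\in\cH$, some $v\in\cV_r$ satisfies
\[
\rho(v,h)\le L(r-1)\qquad\text{and}\qquad\len(v)\le3L\log\big(2m\,M(r/2)\big)~.
\]
\end{theo}

Compared with a classical cover, the radius and the entropy each grow by a factor of order $L$. By Lemma~\ref{lem:link}, each term of Dudley's sum then grows by a factor of order $L$. By \eqref{eq:sud}, each relevant term of that sum is $O(R)$. Only the scales between $R^2/\min\{\lambda,R\}$ and $R^2/L$ are needed. This leads to the following bounds, proved in Appendix~\ref{app:chain}.

\begin{theo}
\label{th:upper}
If $\Ldim(\cH)\le L\le T$, then for all $R\ge1$,
\[
W_J(R)\lesssim LR\qquad\text{and}\qquad W_{\Rad}(R)\lesssim LR\,\log\Big(e+\frac{\min\{\lambda,R\}}{L}\Big)~.
\]
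\end{theo}

\subsection{The Lower Bound: Knockout Tournaments}

The lower bound combines two familiar objects. One is elimination in phases, as in best-arm identification~\cite{emm06}. The other is the example of independent variables with variances $1/\log i$, for which Dudley's bound is not sharp~\cite{tal14}.

Fix integers $q\ge1$ and $K\ge0$, and put
\[
b=q4^K,\qquad n_k=4^kb,\qquad g_k=2^{b/4^k}\qquad(0\le k\le K)~.
\]
The \emph{$(q,K)$-tournament} is a design on an ordered list of $g_0g_1\cdots g_K$ distinct instances, called players. In phase $k=0,\ldots,K$, each surviving player in turn is presented $n_k$ times. The survivors are then split into consecutive groups of size $g_k$. In each group, only the player with the largest sum of signs \emph{in this phase} survives, with ties broken by position. One winner $w$ remains at the end. For a player $x$, let
\[
S(x)=\sum_{t:\x_t=x}\eps_t\qquad\text{and}\qquad S'(x)=\sum_{t:\x_t=x}\eps'_t~,
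\]
where $\eps'$ is an independent sequence of signs.

\begin{lemm}
\label{lem:tour}
The tournament has a deterministic length of at most $16^b$. The winner is presented at most $4b^2/(3q)$ times, and $\E S(w)\gtrsim(K+1)b$. On every path,
\[
\P_{\eps'}\Big(\max_xS'(x)>ub\Big)\le2e^{-qu^2/4}\qquad\text{for all }u\ge3~.
\]
\end{lemm}

Thus the winner collects order $b$ in every phase, whereas under fresh signs the best player collects only order $b$ in total. In $\cH_L$ we can repeat this $L$ times, holding each tournament among the children of the previous winner. The original signs then contribute $L$ winning scores to one hypothesis. Under fresh signs, a hypothesis can benefit from the choice among players only once, because doing so takes it off the chain of winners. Appendix~\ref{app:lower} proves the lemma and the following consequence.

\begin{theo}
\label{th:lower}
For all $1\le L\le T$, there is a design of length $T$ for $\cH_L$ with
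\[
G(\x)\gtrsim\Phi(L,T)\,\max_\eps\Rad(\x(\eps))>0~.
\]
\end{theo}

\subsection{The Main Theorems}

\begin{theo}
\label{th:main}
Let $1\le L\le T$. Then $\sup_{\Ldim(\cH)\le L}D(\cH,T)\asymp\Phi(L,T)$, and the class $\cH_L$ attains this order. Moreover, for every class with $\Ldim(\cH)\le L$, each of the following bounds is achieved by some strategy on all sequences:
\begin{align}
\Reg_T&\lesssim L\,J(x_{1:T})~,\label{eq:dud}\\
\Reg_T&\lesssim L\,\Rad(x_{1:T})\,\log\big(e+\Rad(x_{1:T})/L\big)~.\label{eq:rlogr}
\end{align}
\end{theo}
\begin{proof}
Proposition~\ref{prop:red}(b), with \eqref{eq:simple} and Theorem~\ref{th:upper}, gives \eqref{eq:dud}, \eqref{eq:rlogr} and
\[
D(\cH,T)\lesssim\min\big\{\sqrt{L\lambda},\ L\log(e+\lambda/L)\big\}\asymp\Phi(L,T)~.
\]
The matching lower bound follows from Theorem~\ref{th:lower} and Propositions~\ref{prop:tree} and~\ref{prop:red}(a).
\end{proof}

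So the elementary bound \eqref{eq:simple} is sharp when $\lambda\le L$. Beyond that point, its $\sqrt{\log T}$ growth improves to $\log\log T$. Since $\cH_L$ has VC dimension $1$, an additional bound on the VC dimension does not improve the worst case.

We now turn to individual classes. Say that $\cH$ has \emph{finitely generated disagreement} if $\DIS(\cH)=\DIS(F)$ for some finite $F\subseteq\cH$. When this fails, a class of finite Littlestone dimension has room for a tournament. The following lemma is proved in Appendix~\ref{app:sparse}.

\begin{lemm}
\label{lem:sparse}
Suppose $\Ldim(\cH)=L<\infty$ and $\cH$ does not have finitely generated disagreement. Then there are distinct instances $z_1,z_2,\ldots$ such that
\begin{enumerate}[(a)]
\item every $h\in\cH$ differs from $h_0$ on fewer than $2^{L+1}$ of them; and
\item for each $i$, some $h\in\cH$ differs from $h_0$ on $z_i$ and on no other $z_j$.
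\end{enumerate}
\end{lemm}

\begin{theo}[Trichotomy]
\label{th:tri}
Let $\cH$ have finite VC dimension. Then, as $T\to\infty$:
\begin{enumerate}[(i)]
\item $D(\cH,T)=\Theta(1)$ if $\Ldim(\cH)<\infty$ and $\cH$ has finitely generated disagreement;
\item $D(\cH,T)=\Theta(\log\log T)$ if $\Ldim(\cH)<\infty$ and it does not;
\item $D(\cH,T)=\Theta(\sqrt T)$ if $\Ldim(\cH)=\infty$.
\end{enumerate}
\end{theo}
\begin{proof}
(i) A design that repeats one point of $\DIS(\cH)$ has $G(\x)=\Rad>0$, so $D(\cH,T)\ge1$. For the upper bound, let $\DIS(F)=\DIS(\cH)$ with $F$ finite, and suppose $n$ rounds fall in this region. In each of them, some member of $F$ differs from $h_0$. Hence $n\le|F|\Delta\le3|F|\Rad^2$. With $L=\Ldim(\cH)$, (T-2) and \eqref{eq:dud} give
$\Reg_T\lesssim L\sqrt{dn}\lesssim L\sqrt{d|F|}\,\Rad$.

(ii) The upper bound is in Theorem~\ref{th:main}. For the lower bound, let $T\ge16$, take $q=1$, and let $K$ be the largest integer for which $b=4^K$ satisfies $16^b\le T$. Then $K+1\gtrsim\log\log T$. Run the tournament on points from Lemma~\ref{lem:sparse}, using the signs $\eta_t=-\eps_th_0(\x_t)$ in place of $\eps_t$. These are again independent and uniform. Fill the remaining rounds with further points $z_j$, each used once. For every $h$,
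\[
\sum_t\eps_t\big(h(\x_t)-h_0(\x_t)\big)=2\sum_{t:\,h(\x_t)\ne h_0(\x_t)}\eta_t~.
\]
Part (b) of Lemma~\ref{lem:sparse}, applied to the winner, gives $G(\x)\ge2\E S(w)\gtrsim(K+1)b$. The same identity with fresh signs, together with part (a) and Lemma~\ref{lem:tour}, gives on every path
\[
\Rad\le2^{L+2}\,\E_{\eps'}\max\big\{1,\max_xS'(x)\big\}\lesssim2^Lb~.
\]
By Proposition~\ref{prop:red}(a), $D(\cH,T)\gtrsim2^{-L}\log\log T$.

(iii) Predicting with $h_0$ gives $\Reg_T\le2\Delta\le2\sqrt{T\Delta}\le2\sqrt{3T}\,\Rad$. Conversely, a shattered design of length $T$ has gain $T$, while $\Rad\lesssim\sqrt{dT}$ on every path. Hence $D(\cH,T)\gtrsim\sqrt{T/d}$.
\end{proof}

\section{Implications of the Main Results}

\subsection{Concrete Classes}

All three cases of Theorem~\ref{th:tri} occur for standard classes. Finite classes fall under case (i). So do classes of finite Littlestone dimension that contain a hypothesis and its negation. Thresholds on $\R$ and halfspaces in $\R^p$ fall under case (iii).

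Singletons on an infinite domain fall under case (ii), as do indicators of affine hyperplanes in $\R^p$. For the latter, predicting $+1$ on the affine hull of the known positive points makes at most $p$ mistakes, and finitely many hyperplanes cannot cover $\R^p$. In particular, \eqref{eq:goal} cannot hold with a factor independent of $T$ even for singletons, which have Littlestone dimension $1$. Note that $D(\cH,T)$ is not monotone in $\cH$, since enlarging the class also enlarges the benchmark $\Rad$.

\subsection{Convex Losses and Voting Classifiers}

\begin{coro}
Let $\Ldim(\cH)\le L\le T$. Suppose that after each prediction the learner receives a convex $1$-Lipschitz loss $\ell_t:\R\to\R$. Some strategy guarantees, on every sequence,
\[
\sum_{t=1}^T\ell_t(p_t)-\inf_{f\in\mathrm{conv}(\cH)}\sum_{t=1}^T\ell_t(f(x_t))\lesssim\Phi(L,T)\,\Rad(x_{1:T})~.
\]
\end{coro}
\begin{proof}
Run the strategy of Theorem~\ref{th:main}, taking $-y_t\in[-1,1]$ to be a subgradient of $\ell_t$ at $p_t$. By convexity, $\sum_t[\ell_t(p_t)-\ell_t(f(x_t))]\le\sum_ty_t(f(x_t)-p_t)\le\Reg_T$.
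\end{proof}

\subsection{Adaptively Collected Data}

When each query may depend on earlier noise, the classical symmetrization argument no longer bounds the correlation between a class and the noise. The next result gives the sharp correction.

\begin{coro}
Let $\cX$ be countable and $\Ldim(\cH)\le L\le T$. Let $(X_t)$ be a predictable $\cX$-valued process, and let $(\xi_t)$ be a $[-1,1]$-valued martingale difference sequence for the same filtration. Then
\[
\E\max_{h\in\cH}\sum_{t=1}^T\xi_th(X_t)\lesssim\min\big\{\Phi(L,T)\,\E\Rad(X_{1:T}),\ L\,\E J(X_{1:T})\big\}~.
\]
The factor $\Phi(L,T)$ is optimal up to a universal constant.
\end{coro}
\begin{proof}
Run the strategies of Theorem~\ref{th:main} with $y_t=\xi_t$. Their predictions are continuous in the past labels (Appendix~\ref{app:red}), so they are measurable and predictable. Hence $\E\xi_tp_t=0$, and taking expectations in the regret bounds proves the inequality. Optimality is Theorem~\ref{th:lower}.
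\end{proof}

\section{Conclusions}

For binary classes of finite VC dimension, the price of matching the empirical Rademacher complexity online has exactly three possible orders in the horizon. Its worst case for a given Littlestone dimension is \eqref{eq:phi}. Classical entropy bounds transfer to the online setting at a cost $O(L)$, while the further $\log\log T$ needed to reach the Rademacher complexity is unavoidable. Efficient strategies for structured classes, and an analogous classification of real-valued classes, remain open.

\appendix

\section{From Decoupling to Regret}
\label{app:red}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
For (a), present $x_t=\x_t(\eps)$ with label $y_t=\eps_t$. Every strategy has $\E\eps_tp_t=0$, so its expected regret is $G(\x)$. Now take expectations in \eqref{eq:goal}.

For (b), first fix $R\ge1$, and call a sequence of instances \emph{admissible} if it has $B\le R$. By (B-1), admissibility is preserved by taking subsequences and by appending $*$. For admissible instances and labels in $[-1,1]$, define
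\begin{align*}
U_T(x_{1:T},y_{1:T})&=\max_{h\in\cH}\sum_{t=1}^Ty_th(x_t)~,\\
U_{t-1}(x_{1:t-1},y_{1:t-1})&=\sup_{x_t:\ x_{1:t}\text{ admissible}}\ \frac12\sum_{y_t=\pm1}U_t(x_{1:t},y_{1:t})~.
\end{align*}
Unrolling the recursion gives $U_0=W_B(R)$. By backward induction, $U_t$ is convex and $1$-Lipschitz in each label. Continuing with $*$ in all remaining rounds shows that $U_t\ge\max_h\sum_{s\le t}y_sh(x_s)$.

In round $t$, write $U_t(y)$ for $U_t$ as a function of the current label, and predict
\[
p_t=\tfrac12\big(U_t(1)-U_t(-1)\big)\in[-1,1]~.
\]
By convexity, every $y_t\in[-1,1]$ satisfies
\[
U_t(y_t)\le\tfrac12\big(U_t(1)+U_t(-1)\big)+y_tp_t\le U_{t-1}+y_tp_t~.
\]
Summing over $t$ shows that the regret is at most $W_B(R)$ on every admissible sequence of length at most $T$.

It remains to remove the knowledge of $R$. The learner knows $B(x_{1:t})$ before predicting in round $t$, and this value is nondecreasing in $t$. While it is zero, all hypotheses agree, and the learner predicts their common value at no regret. By (B-2), every later round has $B(x_{1:t})\in(2^{j-1},2^j]$ for some integer $j\ge0$. On the rounds with a given $j$, run a fresh copy of the strategy above with $R=2^j$. These rounds form an admissible sequence by (B-1). Regret is subadditive over a partition of the rounds, so with $B=B(x_{1:T})$,
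\[
\Reg_T\le\sum_{j\ge0:\ 2^j<2B}\kappa(2^j)\,2^j\le4\kappa(2B)B~.\qedhere
\]
\end{proof}

\section{Upper Bounds}

\subsection{The Online Cover}
\label{app:cover}

\begin{proof}[Proof of Theorem~\ref{th:cover}]
For a nonempty $V\subseteq\cH$, let $f_V(x)$ be the label $y$ that maximizes $\Ldim(\{h\in V:h(x)=y\})$, with ties resolved as $+1$. This is the prediction rule of~\cite{lit88}. Let $V^x=\{h\in V:h(x)\ne f_V(x)\}$. Then
\begin{equation}
\Ldim(V^x)\le\Ldim(V)-1~.
\label{eq:drop}
\end{equation}
Indeed, otherwise both labels of $x$ would leave dimension $\Ldim(V)$, and $V$ would shatter a longer design. In particular, if $\Ldim(V)=0$, then every $h\in V$ equals $f_V$.

\emph{Step 1: marking rounds.} For $h\in V$, define the error set
\[
E^V_t(h)=\{s\le t:h(x_s)\ne f_V(x_s)\}~.
\]
We attach to $V$ a list of \emph{marked} rounds, initially empty. At each time $t=1,2,\ldots$, after seeing $x_t$, repeat the following for as long as possible, making all choices by a fixed rule.
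\begin{enumerate}
\item Choose $g\in V$ such that $E=E^V_t(g)$ has at least $r$ elements and contains no marked round. Call $g$ a \emph{witness}.
\item Choose $Z\subseteq E$ with $|Z|\le m$ that meets $E^V_t(h)$ for every $h\in V$ with $|E^V_t(h)\cap E|\ge|E|/2$. Append the elements of $Z$ to the list.
\end{enumerate}
The sets $E_t^V(h)\cap E$ form a family of VC dimension at most $d\le L$, so $Z$ exists by (T-3). Taking $h=g$ shows that $Z$ is nonempty. Each repetition therefore marks a new round, and the loop terminates. The list at time $t$ depends only on $V$ and $x_{1:t}$. At the end of time $t$,
\begin{equation}
\text{for every }h\in V,\text{ either }|E^V_t(h)|\le r-1\text{ or }E^V_t(h)\text{ contains a marked round.}
\label{eq:inv}
\end{equation}

\emph{Step 2: the lists are short.} Let $g$ be a witness with sets $E$ and $Z$, and let $g'$ be any later witness for $V$. The error set of $g'$ avoids $Z$, so it contains fewer than half of the rounds in $E$. On the other rounds of $E$, $g'$ agrees with $f_V$ and $g$ does not. Hence $\rho(g,g')>r/2$. There are thus at most $M(r/2)$ witnesses, and the list of $V$ has at most $mM(r/2)$ entries at time $T$.

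\emph{Step 3: the predictors.} There is one predictor for each tuple $(j_1,\ldots,j_\ell)$ of positive integers with $0\le\ell\le L$. At time $t$, it computes a chain of classes from $x_{1:t}$, starting with $V_0=\cH$. Suppose $V_{i-1}$ has been computed and $i\le\ell$. The predictor runs Step 1 for $V_{i-1}$ on all of $x_{1:t}$. If the resulting list has a $j_i$-th entry $s$, it sets $V_i=V_{i-1}^{x_s}$. This class is nonempty, since it contains the witness that marked $s$. If there is no such entry, the chain stops. The predictor outputs $f_V(x_t)$, where $V$ is the last class of the chain. Since lists only grow, the chain can only be extended as $t$ increases.

Define the length of this predictor by
\[
e^{-\len}=\frac12\prod_{i=1}^{\ell}\frac1{4j_i^2}~.
\]
Since $\sum_{j\ge1}1/(4j^2)<1/2$, these weights sum to at most $1$. This defines the coded family $\cV_r$.

\emph{Step 4: following a hypothesis.} Fix $x_{1:T}$ and $h\in\cH=V_0$. Given $V_{i-1}\ni h$, look for the first entry $s$ of its list at time $T$ that lies in $E_T^{V_{i-1}}(h)$. If there is one, let $j_i$ be its position, let $\tau_i$ be the time at which it was appended, and put $V_i=V_{i-1}^{x_s}$. Then $h\in V_i$. If there is none, stop, and set $\ell=i-1$ and $\tau_{\ell+1}=T+1$. By \eqref{eq:drop}, $0\le\Ldim(V_i)\le L-i$, so $\ell\le L$.

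Let $v$ be the predictor indexed by $(j_1,\ldots,j_\ell)$. By Step 2,
\[
\len(v)\le\log2+2L\log\big(2mM(r/2)\big)\le3L\log\big(2mM(r/2)\big)~.
\]
For $0\le i\le\ell$, the chain of $v$ ends at $V_i$ only at times $t<\tau_{i+1}$. At the end of time $\tau_{i+1}-1$, the list of $V_i$ does not meet the error set of $h$. By \eqref{eq:inv}, $f_{V_i}$ and $h$ differ in at most $r-1$ rounds up to that time. Hence each level $i\le L-1$ contributes at most $r-1$ to $\rho(v,h)$. Level $L$, if reached, has $\Ldim(V_L)=0$ and contributes nothing. Therefore $\rho(v,h)\le L(r-1)$.
\end{proof}

\subsection{Chaining}
\label{app:chain}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix $B\in\{\Rad,J\}$ and a design with $B\le R$ on every path. By (B-2), $\Delta\le3R^2$ on every path. Comparison with $h_0$ gives $G(\x)\le6R^2$, which proves both claims when $R<L$. Assume from now on that $R\ge L$.

\emph{The chain.} Let $r_0$ be a positive integer, chosen below, with $r_0\lesssim R^2/L$. Put $r_k=2^kr_0$, and let $K\ge0$ be the least integer with $Lr_K\ge R^2$. Then $r_K\lesssim R^2/L$, and so
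\begin{equation}
r_K\log(2m)\lesssim R^2~.
\label{eq:top}
\end{equation}
For each path and each $h$, let $v^k(h)\in\cV_{r_k}$ be given by Theorem~\ref{th:cover}, and put $v^{K+1}(h)=h_0$. Let
\[
e_k=3L\log\big(2mM(r_k/2)\big)~.
\]
This quantity depends on the path but not on $h$, and it is nonincreasing in $k$.

For $k<K$, we have $\rho(v^k(h),v^{k+1}(h))\le3Lr_k$. For the last link, $\rho(v^K(h),h_0)\le Lr_K+3R^2\le4Lr_K$. In link $k$, the two lengths sum to at most $2e_k$. Apply Lemma~\ref{lem:link} to link $k$ with $s=4Lr_k$, and sum over $k$. Since $\E\sum_t\eps_th_0(\x_t)=0$, we obtain
\begin{align}
\E\max_h\sum_t\eps_tv^0_t(h)
&\le\sum_{k=0}^K\Big(8\,\E\sqrt{Lr_ke_k}+6\sqrt{Lr_k}\Big)\nonumber\\
&\lesssim LR+L\,\E\sum_{k=0}^K\sqrt{r_k\log M(r_k/2)}~.
\label{eq:chain}
\end{align}
The second line uses $\sum_k\sqrt{r_k}\lesssim\sqrt{r_K}$ and \eqref{eq:top}.

\emph{The case $B=J$.} Take $r_0=1$, so that $v^0(h)$ agrees with $h$ in every round. Since $M(1/2)=M(1)$, the last sum in \eqref{eq:chain} is at most $(1+\sqrt2)J\le3R$. Hence $G(\x)\lesssim LR$.

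\emph{The case $B=\Rad$.} If $\lambda<L$, the claim follows from \eqref{eq:simple}. Otherwise $\mu=\min\{\lambda,R\}$ is at least $L$. Take $r_0=\lceil C_0R^2/\mu\rceil$. Then
\[
C_0R\le r_0\le2C_0R^2/\mu\lesssim R^2/L\qquad\text{and}\qquad K\le\lceil\log_2(\mu/L)\rceil~.
\]
By \eqref{eq:sud}, each term of the last sum in \eqref{eq:chain} is at most $\sqrt{C_0}\,R$. Thus \eqref{eq:chain} is at most a constant times $LR\log(e+\mu/L)$.

It remains to bound $\E\max_h\sum_t\eps_t(h(\x_t)-v^0_t(h))$. If $\mu=R$, this is at most $2Lr_0\lesssim LR$. If $\mu=\lambda$, represent $h$ by a member of the exact cover (T-4), and apply Lemma~\ref{lem:link} with $s=Lr_0$. This gives the bound
\[
\E\sqrt{8Lr_0(L\lambda+e_0)}+3\sqrt{Lr_0}\lesssim LR~.
\]
Here we used $r_0\lambda\lesssim R^2$, and $r_0e_0\lesssim LR^2$, which follows from \eqref{eq:sud} and \eqref{eq:top}. Adding this remainder to \eqref{eq:chain} proves the claim.
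\end{proof}

\section{Lower Bounds}
\label{app:lower}

\subsection{A Single Tournament}

\begin{proof}[Proof of Lemma~\ref{lem:tour}]
The number of players entering phase $k$ is
\[
N_k=g_k\cdots g_K\le2^{(4/3)b/4^k}\le e^{b/4^k}~.
\]
A player whose last phase is $k$ is presented $n_0+\cdots+n_k\le\frac43\,4^kb$ times. For $k=K$, this bound equals $4b^2/(3q)$. The total length is $\sum_kN_kn_k\le\frac43b^2e^b\le16^b$.

In phase $k$, the best score in a group is the maximum of $g_k$ independent sums of $n_k$ signs. Apply (T-1) to the indicator vectors of the corresponding disjoint sets of rounds. It shows that the expected maximum is at least a constant times
\[
\min\big\{\sqrt{2n_k\log g_k},\ 2n_k\big\}\ge b~.
\]
Rounds are assigned to survivors by position. Hence the position of the phase-$k$ group that contains the eventual winner is a function of the signs in later phases only. It is independent of the signs in phase $k$, so the winner's expected score in that phase equals the expected maximum just bounded. Summing over the phases gives $\E S(w)\gtrsim(K+1)b$.

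Finally, fix a path and group the players by their last phase. Hoeffding's inequality gives, for $u\ge3$,
\[
\P_{\eps'}\Big(\max_xS'(x)>ub\Big)
\le\sum_{k=0}^K\exp\Big(\frac b{4^k}\Big(1-\frac{3u^2}8\Big)\Big)
\le\sum_{j\ge0}e^{-4^jqu^2/4}\le2e^{-qu^2/4}~.\qedhere
\]
\end{proof}

\subsection{Nested Tournaments}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
All hypotheses of $\cH_L$ agree at the root. A shorter design can therefore be padded with the root without changing its gain or $\Rad$.

Suppose first that $T<16L$, so that $\Phi(L,T)\lesssim\sqrt L$. Start at the root. In each of $L$ rounds, present a new child of the current node, and move to it if $\eps_t=+1$. Extend the final node to a leaf $z$ through nodes that were never presented. Then $h_z(\x_t)=\eps_t$ in all $L$ rounds, so $G(\x)=L$. By (T-2) and Proposition~\ref{prop:tree}, $\Rad\lesssim\sqrt L$ on every path. This proves the claim in this case.

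Now let $T\ge16L$, and set
\[
\beta=\Big\lfloor\tfrac14\log_2(T/L)\Big\rfloor\asymp\lambda,\qquad q=\min\{\beta,L\},\qquad K=\lfloor\log_4(\beta/q)\rfloor~.
\]
Then $b=q4^K\le\beta$, so $L\cdot16^b\le T$. Let $w_0$ be the root. For $i=1,\ldots,L$, run a $(q,K)$-tournament among children of $w_{i-1}$, and call its winner $w_i$. For every leaf $z$,
\begin{equation}
\sum_t\eps_th_z(\x_t)=2\sum_{x:\,h_z(x)=+1}S(x)-\sum_t\eps_t~.
\label{eq:score}
\end{equation}
Taking $z=w_L$ and using Lemma~\ref{lem:tour} gives $G(\x)\gtrsim L(K+1)b$.

Next, fix a path. No descendant of a losing player is ever presented. The players on which $h_z$ is positive are therefore an initial segment $w_1,\ldots,w_i$ of the winners, followed by at most one losing player. Using \eqref{eq:score} with fresh signs,
\[
\Rad\le2\,\E_{\eps'}\max_{0\le i\le L}\sum_{j=1}^iS'(w_j)+2\,\E_{\eps'}\max\big\{0,\max_xS'(x)\big\}~,
\]
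where $x$ ranges over the players of all $L$ tournaments. The winners occupy at most $4Lb^2/(3q)$ rounds. By Doob's inequality, the first expectation is thus $\lesssim b\sqrt{L/q}$. By Lemma~\ref{lem:tour}, the second maximum exceeds $ub$ with probability at most $2Le^{-qu^2/4}$ for $u\ge3$. Its expectation is therefore $\lesssim b(1+\sqrt{\log(2L)/q})$. Since $q\le L$, we conclude that $\Rad\lesssim b\sqrt{L/q}$ on every path. Hence
\[
\frac{G(\x)}{\max_\eps\Rad(\x(\eps))}\gtrsim(K+1)\sqrt{Lq}~.
\]
The right side equals $\sqrt{L\beta}$ if $\beta\le L$, and it is of order $L\log(e\beta/L)$ otherwise. As $\beta\asymp\lambda$, both expressions are of order $\Phi(L,T)$.
\end{proof}

\subsection{Finding the Players in a General Class}
\label{app:sparse}

The proof uses the easy direction of the relation between thresholds and the Littlestone dimension, which goes back to Shelah; see~\cite{almm19}.

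\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $A_h=\{x:h(x)\ne h_0(x)\}$. These sets cover $\DIS(\cH)$. No finite subfamily does, since its hypotheses together with $h_0$ would generate the disagreement region.

We construct points $x_1,x_2,\ldots$ and finite classes $\{h_0\}=F_0\subseteq F_1\subseteq\cdots\subseteq\cH$. Given $F_{n-1}$, choose
\[
x_n\in\DIS(\cH)\setminus\bigcup_{h\in F_{n-1}}A_h~.
\]
Then enlarge $F_{n-1}$ to a finite class $F_n$ that realizes every labeling of $x_1,\ldots,x_n$ realized by $\cH$. By construction,
\begin{equation}
h\in F_n\ \text{ and }\ j>n\qquad\Longrightarrow\qquad x_j\notin A_h~.
\label{eq:later}
\end{equation}
Since $x_n\in\DIS(\cH)$, there is $g_n\in F_n$ with $x_n\in A_{g_n}$. By \eqref{eq:later}, the points are distinct.

Suppose some $A_h$ contains $x_{i_1},\ldots,x_{i_k}$, where $i_1<\cdots<i_k$. For $1\le a\le k$, take a member of $F_{i_a}$ that agrees with $h$ on $x_1,\ldots,x_{i_a}$. By \eqref{eq:later}, it differs from $h_0$ on exactly the first $a$ of these $k$ points. Together with $h_0$, this gives all $k+1$ threshold patterns relative to $h_0$. Binary search among them is a shattered design of length $\lfloor\log_2(k+1)\rfloor$. Hence $k<2^{L+1}$, and (a) holds for the whole sequence.

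Finally, color the indices $n=1,2,\ldots$ in order, giving $n$ a color different from that of every $i<n$ with $x_i\in A_{g_n}$. By (a), $2^{L+1}$ colors suffice. Let $z_1,z_2,\ldots$ be the points of an infinite color class. If $x_n$ is one of them, then $A_{g_n}$ contains no earlier point of that class by the coloring, and no later one by \eqref{eq:later}. This proves (b).
\end{proof}

\end{document}
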